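# Closedness, Polyhedrality and Local Polyhedrality of Integer Hulls of Arbitrary Closed Convex Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $K\subseteq\mathbb R^n$ be a closed convex set containing an integer point. We characterize when $\operatorname{conv}(K\cap\mathbb Z^n)$ is closed, when it is a polyhedron, and when it is locally polyhedral. The set $K$ may contain lines and need not have an integer point in its interior. The first two characterizations strengthen theorems of Dey and Morán, and the third answers a question that they left open. As consequences, the hull is locally polyhedral whenever $K$ is full-dimensional and strictly convex, and for a polyhedron $K$ with real data it is locally polyhedral exactly when it is closed. For closed convex semialgebraic sets with algebraic data, we show that polyhedrality of the hull is decidable, while closedness and local polyhedrality are not.

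## 1 Introduction

By a theorem of Meyer [13], the convex hull of the integer points of a rational polyhedron is a polyhedron. For a general closed convex set $K\subseteq\mathbb R^n$, the hull $\operatorname{conv}(K\cap\mathbb Z^n)$ need not even be closed. Between closedness and polyhedrality lies a third property: a set is *locally polyhedral* if it meets every polytope in a polytope.

Dey and Morán [5] studied the first two properties. They proved that the hull is a polyhedron if $K$ is *thin* and has a rational polyhedral recession cone. They proved the converse when $K$ has an integer point in its interior. Kocuk and Morán [10] later obtained the converse under the weaker assumption that every linear function bounded above on $K\cap\mathbb Z^n$ is bounded above on $K$. Without some such assumption the converse is false.

Closedness is also characterized in [5]. The general criteria there refer to the integer hull itself, to its closure, or to the integer hulls of faces. Morán and Dey [14] gave a characterization for simple conic sets, with a polynomial-time test for one rational Lorentz cone constraint.

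Less is known about local polyhedrality. Moussafir [16] gave sufficient conditions when $K$ is a polyhedron with real data. A characterization for general convex sets is posed as an open question in [5, Section 4]. The property has since appeared as a hypothesis in Lagrangian duality [4].

We treat all three properties for every closed convex set $K$ containing an integer point. In Section 2 we associate with $K$ a subset $\widehat K$, its *core*. It is the closed convex hull of at most $2^n$ rational slices of $K$, and it equals $K$ if $K$ has an interior integer point. Using the core, we give a closedness criterion that mentions no integer hull (Theorem 3.1) and a polyhedrality criterion with no side assumption (Theorem 4.1).

Our main result is the characterization of local polyhedrality (Theorem 5.1). For full-dimensional strictly convex sets, it upgrades the closedness proved in [5] to local polyhedrality (Corollary 5.2). For thin sets with a polyhedral recession cone, it shows that these two properties coincide (Corollary 5.3).

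The criteria for closedness and local polyhedrality impose conditions at the integer points on the boundary of $K$. In Section 6 we show that they cannot be replaced by an algorithmic test, even for sets defined by convex quadratic inequalities with algebraic coefficients (Theorem 6.1). Section 7 contains some remarks.

Results of [5] are quoted with the numbering of its preprint of January 2011.

## 2 Rational faces and the core of $K$

Throughout, $K\subseteq\mathbb R^n$ is convex, and
$$S=K\cap\mathbb Z^n,\qquad P=\operatorname{conv}(S).$$
We write $\operatorname{rec}$ and $\operatorname{lin}$ for the recession cone and the lineality space of a closed convex set. For $X\subseteq\mathbb R^n$, let $\operatorname{cone}(X)$ be the set of finite nonnegative combinations of points of $X$, and let $X^\perp$ be the orthogonal complement of its span. Put
$$X^*=\{c : \langle c,x\rangle\le 0\ \ \forall x\in X\},\qquad \operatorname{bar}(X)=\Big\{c : \sup_{x\in X}\langle c,x\rangle<\infty\Big\},$$
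and $\operatorname{bar}_{\mathbb Q}(X)=\operatorname{bar}(X)\cap\mathbb Q^n$. We identify $c$ with the function $\langle c,\cdot\rangle$, and call it *bounded on* $X$ if $\pm c\in\operatorname{bar}(X)$. We write
$$X\preceq Y\quad\text{if } X\subseteq Y+B\text{ for some bounded set }B.$$

A basis of $\mathbb Z^n\cap W$ identifies a rational subspace $W$ with $\mathbb R^k$. The rational linear functions on $W$ are the restrictions of those on $\mathbb R^n$. We may therefore apply results about $\mathbb R^k$ inside $W$.

We first collect some standard facts.

**Lemma 2.1.** *Let $X\neq\emptyset$ and let $C,C'$ be polyhedral cones.*

1. *$X\preceq C$ if and only if $C^*\subseteq\operatorname{bar}(X)$.*
2. *$(C\cap C')^*=C^*+C'^*$. If $C$ and $C'$ are rational, then rational vectors of this cone decompose into rational summands.*
3. *If $X\preceq C$ and $X\preceq C'$, then $X\preceq C\cap C'$.*
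4. *$\operatorname{rec}(\overline{\operatorname{conv}}\,X)=\operatorname{bar}(X)^*$.*
5. *If $C$ is rational, $X\subseteq\mathbb Z^n$ and $X\preceq C$, then $X\subseteq X_0+C$ for some finite $X_0\subseteq X$.*

*Proof.* Part 1 follows from Hoffman's bound [7]: the distance from a point to $C$ is at most a constant times its largest violation of the inequalities defining $C$. Part 2 is Farkas' lemma [18], and part 3 follows from parts 1 and 2. Part 4 is [17, Corollary 14.2.1].

For part 5, write $C=\{x:Ax\ge0\}$ with $A$ integral. The set $AX$ consists of integer vectors and is bounded below. By Dickson's lemma, it has finitely many minimal elements, and each of its elements dominates one of them. Let $X_0$ contain one preimage of each. □

Finiteness arguments like the one in part 5 appear in [6, 19].

Following [5], a closed convex set $K$ is *thin* if $\operatorname{bar}(K)=\operatorname{rec}(K)^*$. By Lemma 2.1, for a polyhedral cone $C$,
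$$K\text{ is thin and }\operatorname{rec}(K)=C\iff K\preceq C\subseteq\operatorname{rec}(K).\tag{1}$$

For $X\ne\emptyset$, define
$$L(X)=\{a\in\mathbb Q^n : a\text{ is bounded on }X\}^\perp .$$
This is the smallest rational subspace $L$ with $X\preceq L$. It is unchanged when $X$ is translated or dilated.

A full-dimensional convex set without interior integer points is contained in the sum of a polytope and a proper rational subspace [11, 1]. We use this in the following form.

**Theorem 2.1** ([11, 1]). *Let $X$ be a convex set whose affine hull is a rational linear subspace $W$. If $L(X)=W$, then $\operatorname{relint}(X)$ contains an integer point.*

**Lemma 2.2.** *Let $X$ be convex, let $q\in\operatorname{relint}(X)$, and let $W$ be a linear subspace. If $\emptyset\ne Y\subseteq X$ and $Y\preceq W$, then $\operatorname{bar}(X\cap(q+W))\subseteq\operatorname{bar}(Y)$.*

*Proof.* Let $V=\operatorname{aff}(X)-q$. By Lemma 2.1(3) we may replace $W$ by $W\cap V$. There is then $\rho>0$ such that every $y\in Y$ has the form $q+w_y+e_y$, with $w_y\in W$, $e_y\in V$ and $\|e_y\|\le\rho$.

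Choose $\delta>0$ such that $q+e\in X$ for all $e\in V$ with $\|e\|\le\delta$. Put $\varepsilon=\delta/(\delta+\rho)$. Then
$$q+\varepsilon w_y=\varepsilon y+(1-\varepsilon)\big(q-\tfrac{\delta}{\rho}e_y\big)\in X\cap(q+W).$$
A linear function bounded above on this slice is thus bounded above on the vectors $w_y$, and hence on $Y$. □

Part 2 of the next lemma is the known *finiteness property*; see [15] and the proof of [5, Proposition 3.2].

**Lemma 2.3.** *Let $X$ be a convex set whose affine hull is a rational linear subspace.*

1. *If $\emptyset\neq Y\subseteq X$ and $L(Y)$ meets $\operatorname{relint}(X)$, then $\operatorname{relint}(X)$ contains an integer point.*
2. *If $\operatorname{relint}(X)$ contains an integer point, then $\operatorname{bar}(X\cap\mathbb Z^n)=\operatorname{bar}(X)$.*

*Proof.* 1. Put $W=L(Y)\subseteq\operatorname{aff}(X)$. The set $X\cap W$ has affine hull $W$ and relative interior $W\cap\operatorname{relint}(X)$. By Lemma 2.2, a rational vector bounded on $X\cap W$ is bounded on $Y$. Hence $L(X\cap W)=W$, and Theorem 2.1 applies.

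2. We may assume $0\in\operatorname{relint}(X)$. Suppose that $c\le\gamma$ on $X\cap\mathbb Z^n$ but $c\notin\operatorname{bar}(X)$. The set $Y=\{x\in X:\langle c,x\rangle>\gamma\}$ has the same affine hull as $X$, and $c\notin\operatorname{bar}(Y)$. By Lemma 2.2, some $x\in X\cap L(Y)$ has $\langle c,x\rangle>2\gamma$. Then $x/2\in L(Y)\cap\operatorname{relint}(Y)$. Part 1 gives an integer point in $Y$, a contradiction. □

**Definition 2.1** (Rational face). For $q\in K\cap\mathbb Q^n$, let
$$W_q=\operatorname{span}\{d\in\mathbb Q^n: q\pm d\in K\},\qquad F_q=K\cap(q+W_q).$$
The sets $F_q$ are the *rational faces* of $K$.

By convexity, $\operatorname{aff}(F_q)=q+W_q$ and $q\in\operatorname{relint}(F_q)$. If $q\in\operatorname{int}(K)$, then $F_q=K$. For a rational polyhedron, the rational faces are the usual nonempty faces.

**Lemma 2.4.** *Let $q\in K\cap\mathbb Q^n$ and $p\in F_q\cap\mathbb Q^n$.*

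1. *If $x_1,\dots,x_k\in K\cap\mathbb Q^n$ and $\sum_i\lambda_i(x_i-p)\in W_q$ with all $\lambda_i>0$, then every $x_i$ lies in $F_q$.*
2. *$F_p\subseteq F_q$.*
3. *If $W$ is a rational subspace containing $q$, then the rational face of $K\cap W$ at $q$ is $F_q\cap W$.*
4. *The family $\{F_u:u\in S\}$ has at most $2^n$ maximal members, and every member lies in a maximal one.*

*Proof.* 1. Since $p-q\in W_q$, we have $w=\sum_i\lambda_i(x_i-q)\in W_q$. The convex cone $\operatorname{cone}(K-q)$ contains $W_q$. It therefore contains
$$-\lambda_j(x_j-q)=-w+\sum_{i\ne j}\lambda_i(x_i-q).$$
Thus $q\pm\varepsilon(x_j-q)\in K$ for small rational $\varepsilon>0$, and $x_j-q\in W_q$.

2. If $d$ is rational and $p\pm d\in K$, then part 1 gives $p\pm d\in F_q$. Hence $W_p\subseteq W_q$.

3. This follows from the definition, since $W_q\cap W$ is rational.

4. A strict inclusion of rational faces raises the dimension, so every member lies in a maximal one. For the bound we use the classical parity argument. Suppose that $F_u,F_v$ are maximal and $u\equiv v\pmod 2$. Then $z=(u+v)/2\in S$. Parts 1 and 2 give $F_u,F_v\subseteq F_z$, so $F_u=F_v$. □

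**Definition 2.2** (Core). Let $K$ be closed and $S\neq\emptyset$. The *core* of $K$ is
$$\widehat K=\overline{\operatorname{conv}}\Big(\bigcup_{u\in S}F_u\Big).$$

We have $S\subseteq\widehat K\subseteq K$, and $\widehat K=K$ if $K$ has an interior integer point. The core always has the finiteness property.

**Lemma 2.5.** *If $K$ is closed and $S\neq\emptyset$, then $\operatorname{bar}(\widehat K)=\operatorname{bar}(S)$ and $\operatorname{rec}(\widehat K)=\operatorname{rec}(\overline P)$.*

*Proof.* Let $c\in\operatorname{bar}(S)$. Lemma 2.3(2), applied to $F_u-u$, shows that $c\in\operatorname{bar}(F_u)$ for every $u\in S$. By Lemma 2.4(4), $c\in\operatorname{bar}(\widehat K)$. The reverse inclusion is clear. Now apply Lemma 2.1(4). □

## 3 Closedness of $\operatorname{conv}(K\cap\mathbb Z^n)$

Consider the cone $\{x\in\mathbb R^2:0\le x_2\le\sqrt2x_1\}$ from [5], whose integer hull is not closed. Its recession direction $(1,\sqrt2)$ is not a nonnegative combination of rational directions that are feasible at the origin. This obstruction and an irrational lineality space turn out to be the only ones, once we pass to the core.

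**Theorem 3.1.** *Let $K$ be a closed convex set with $S\ne\emptyset$. Then $P$ is closed if and only if $\operatorname{lin}(\widehat K)$ is rational and*
$$\operatorname{rec}(\widehat K)\subseteq\operatorname{cone}\big((K\cap\mathbb Q^n)-u\big)\qquad\text{for every }u\in S.\tag{2}$$

The proof rests on the following result.

**Lemma 3.1** ([5, Lemma 2.10]). *Let $K$ be closed and convex, and let $u\in S$. If $u+\lambda r\in\operatorname{int}(K)$ for all $\lambda>0$, then $u+\mathbb R_+r\subseteq P$.*

**Lemma 3.2.** *Let $K$ be closed and convex, and let $u\in S$. If $r\in\operatorname{rec}(K)\cap\operatorname{cone}((K\cap\mathbb Q^n)-u)$, then $u+\mathbb R_+r\subseteq P$.*

*Proof.* Assume $u=0$ and $r\ne0$. Choose a finite $E\subseteq K\cap\mathbb Q^n$ with $r\in C=\operatorname{cone}(E)$. Let $W$ be the smallest rational subspace containing $r$.

A rational linear function that vanishes at $r$ vanishes on $W$. Hence $r$ is an interior point of $C\cap W$ relative to $W$. Near the origin, $C$ coincides with $\operatorname{conv}(E\cup\{0\})\subseteq K$. So $\lambda r$ is an interior point of $K\cap W$, relative to $W$, for small $\lambda>0$. Since $r\in\operatorname{rec}(K\cap W)$, this holds for all $\lambda>0$. Apply Lemma 3.1 inside $W$. □

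*Proof of Theorem 3.1.* Put $M=\operatorname{lin}(\widehat K)$. By Lemma 2.5, $M=\operatorname{lin}(\overline P)$.

($\Rightarrow$) Let $P$ be closed. For $u\in S$ and $r\in\operatorname{rec}(\widehat K)=\operatorname{rec}(P)$, we have $u+r\in P$. Thus $r\in\operatorname{cone}(S-u)$, which gives (2). Some translate of $M$ is a face of $P$, and every face of $P$ is the convex hull of the integer points in it. Hence $M$ is rational.

($\Leftarrow$) Lemmas 2.5 and 3.2 give $S+\operatorname{rec}(\overline P)\subseteq P$. The space $M$ is rational and $K+M=K$. After a unimodular transformation, we therefore have $S=S'\times\mathbb Z^k$ and $P=P'\times\mathbb R^k$, where $P'=\operatorname{conv}(S')$ and $\overline{P'}$ contains no line.

The set $\overline{P'}$ is the convex hull of its extreme points plus its recession cone [17, Theorem 18.5]. These extreme points lie in $S'$, because $S'$ is closed [9]. Thus
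$$\overline{P'}\subseteq\operatorname{conv}\big(S'+\operatorname{rec}(\overline{P'})\big)\subseteq P'.\qquad\square$$

## 4 Polyhedrality of $\operatorname{conv}(K\cap\mathbb Z^n)$

The following variant of [5, Example 3.2] shows why the core is needed.

**Example 4.1.** Let
$$K=\Big\{x\in\mathbb R^3: x_2\ge0,\ 0\le x_3\le1,\ |x_1|\le1+\sqrt{x_2\min\{x_3,1-x_3\}}\Big\}.$$
This set is not thin, although $P=[-1,1]\times\mathbb R_+\times[0,1]$ is a full-dimensional polyhedron. The two maximal faces $F_u$ are the slices $x_3=0$ and $x_3=1$, so $\widehat K=P$.

**Theorem 4.1.** *Let $K$ be a closed convex set with $S\neq\emptyset$. The following are equivalent.*

1. *$P$ is a polyhedron.*
2. *$\widehat K$ is thin and has a rational polyhedral recession cone.*
3. *Every $F_u$ with $u\in S$ is thin and has a rational polyhedral recession cone.*

*In 3 it suffices to consider the at most $2^n$ maximal faces $F_u$.*

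*Proof.* (1 ⇒ 2) Every face of $P$ is a convex hull of integer points, so $P$ is a rational polyhedron. With $C=\operatorname{rec}(P)$, Lemma 2.5 gives $\operatorname{rec}(\widehat K)=C$ and $\operatorname{bar}(\widehat K)=C^*$.

(2 ⇒ 1) Let $C=\operatorname{rec}(\widehat K)$. By (1) and Lemma 2.1(5), $S\subseteq S_0+C$ for some finite $S_0\subseteq S$. The cone $C\subseteq\operatorname{rec}(K)$ is generated by integer vectors, so $S_0+C\subseteq P$. Hence $P=\operatorname{conv}(S_0)+C$.

(2 ⇒ 3) With the same $C$, Lemma 2.1(3) gives $F_u\preceq C\cap W_u\subseteq\operatorname{rec}(F_u)$. Apply (1).

(3 ⇒ 2) Let $C$ be the sum of the recession cones of the maximal faces $F_u$. Then $\widehat K\preceq C\subseteq\operatorname{rec}(\widehat K)$. Apply (1). □

When $K$ has an interior integer point, this is the equivalence in [5, Theorem 3.1].

## 5 Local polyhedrality of $\operatorname{conv}(K\cap\mathbb Z^n)$

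By (1), Theorem 4.1 asks for one rational polyhedral cone $C\subseteq\operatorname{rec}(\widehat K)$ with $\widehat K\preceq C$. A natural local version lets $C$ depend on an integer point $u$, and only requires its directions to be feasible at $u$. This condition is necessary, but a condition on the rational faces is needed as well.

**Theorem 5.1.** *Let $K$ be a closed convex set with $S\ne\emptyset$. Then $P$ is locally polyhedral if and only if the following hold.*

- **(L1)** *The space $\operatorname{lin}(\widehat K)$ is rational.*
- **(L2)** *For every $u\in S$, there is a rational polyhedral cone $C\subseteq\operatorname{cone}(K-u)$ with $\widehat K\preceq C$.*
- **(L3)** *For every rational face $F$ of $K$ containing an integer point and every $a\in\operatorname{bar}_{\mathbb Q}(F)$, there is $b\in\operatorname{bar}_{\mathbb Q}(\widehat K)$ such that $a-b$ is constant on $F$.*

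*Moreover, (L2) and (L3) together hold if and only if $\operatorname{cone}(S-u)$ is finitely generated for every $u\in S$.*

Condition (L2) is trivial for $u\in\operatorname{int}(K)$, and (L3) is trivial for $F=K$. Both are therefore conditions on the boundary of $K$. None of the three conditions can be dropped.

**Example 5.1.** Each set below has an interior integer point, and so equals its core.

1. The strip $\{x\in\mathbb R^2:|x_2-\sqrt2x_1|\le\frac12\}$ has no integer point on its boundary. It violates only (L1).

2. Let $K=\{x\in\mathbb R^3:x_3\ge x_1^2+x_2^2,\ x_2\le\sqrt2x_1\}$. Its proper rational faces are single points and the half-line $\mathbb R_+e_3$, so (L1) and (L3) hold. A cone $C$ as in (L2) at $u=0$ would project onto the irrational half-plane $x_2\le\sqrt2x_1$. Hence (L2) fails.

3. Let $K=\{x\in\mathbb R^3_+:x_3\le2,\ x_1\le\frac12+\sqrt{x_2x_3}\}$. The last inequality is not tight at any integer point, so (L2) holds with $C=\operatorname{cone}(K-u)$. Condition (L1) also holds. The function $x_1$ is bounded on the rational face $[0,\frac12]\times\mathbb R_+\times\{0\}$, but no function $x_1+tx_3$ is bounded above on $K$. Hence (L3) fails.

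In the last two cases $P$ is closed, by Theorem 3.1.

### 5.1 Sufficient conditions for $\operatorname{cone}(S-u)$ to be finitely generated

We move $u$ to the origin. In this subsection $K$ need not be closed.

**Definition 5.1.** A convex set $K$ containing $0$ is *regular* if

- **(a)** there is a rational polyhedral cone $C\subseteq\operatorname{cone}(K)$ with $S\preceq C$, and
- **(b)** $\operatorname{bar}_{\mathbb Q}(F)\subseteq\operatorname{bar}_{\mathbb Q}(S)+F^\perp$ for every rational face $F$ of $K$ containing $0$.

We first show that (b) extends to functions that are only bounded above on the integer points of $F$.

**Lemma 5.1.** *If $K$ is regular and $F$ is a rational face containing $0$, then*
$$\operatorname{bar}_{\mathbb Q}(S\cap F)\subseteq\operatorname{bar}_{\mathbb Q}(S)+F^\perp .$$

*Proof.* We use induction on $\dim F$. If $\operatorname{relint}(F)$ contains an integer point, apply Lemma 2.3(2) and (b). This covers $\dim F=0$.

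Otherwise, the subspace $M=L(F)\subseteq\operatorname{span}(F)$ misses $\operatorname{relint}(F)$, by Lemma 2.3(1). Let $C$ be as in (a). Write $C\cap M=\operatorname{cone}\{d_0,\dots,d_k\}$, with $d_0=0$ and all $d_i\in K\cap\mathbb Q^n$. Let $p$ be the average of the $d_i$.

By Lemma 2.4(1), the face $G=F_p$ contains every $d_i$. Since $p\in K\cap M\subseteq F$, we have $G\subseteq F$. The inclusion is strict, because $p\in\operatorname{relint}(G)$ and $p\notin\operatorname{relint}(F)$.

Let $a\in\operatorname{bar}_{\mathbb Q}(S\cap F)$. The induction hypothesis for $G$ gives $a=b+e$, with $b\in\operatorname{bar}_{\mathbb Q}(S)$ and $e\in G^\perp\subseteq(C\cap M)^*$. By Lemma 2.1(2), $e=e'+e''$ with rational vectors $e'\in C^*$ and $e''\in M^\perp$. Now $e'\in\operatorname{bar}_{\mathbb Q}(S)$ by (a). Also $e''\in\operatorname{bar}_{\mathbb Q}(F)$ by the definition of $M$, so (b) completes the proof. □

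The next proof ends with a compactness argument on the unit sphere, in the manner of [3, 5]. The main work is to find, for each direction $c$, a proper rational subspace that inherits regularity and controls all directions near $c$.

**Proposition 5.1** (Sufficient condition). *If $K$ is regular, then $\operatorname{cone}(S)$ is finitely generated.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Let $C$ be as in (a). For any rational subspace $W$, the set $K\cap W$ satisfies (a) with the cone $C\cap W$, by Lemma 2.1(3). So if $W\ne\mathbb R^n$ and $K\cap W$ satisfies (b), then $\operatorname{cone}(S\cap W)$ is finitely generated.

Fix a unit vector $c\in S^*$, and put
$$X=\{x\in P:\langle c,x\rangle\ge-1\},\qquad L=L(X).$$
We have $X\preceq C\cap L$, so $C\cap L$ spans $L$ by the minimality of $L$. Hence $\operatorname{aff}(K\cap L)=L$. Choose a rational point $q\in\operatorname{relint}(K\cap L)$. Then $L\subseteq W_q$, and $F_q=K\cap W_q$ contains $0$.

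**Claim 1.** *$c\in L^\perp$. In particular, $L\neq\mathbb R^n$.*

It suffices to prove that
$$c\in\operatorname{cone}(\operatorname{bar}_{\mathbb Q}(S))+L^\perp.\tag{3}$$
Indeed, let $c=\sum_i\lambda_ia_i+e$ with $\lambda_i>0$, $a_i\in\operatorname{bar}_{\mathbb Q}(S)$ and $e\in L^\perp$. On $X$, the functions $c$ and $e$ are bounded, and each $a_i$ is bounded above. So each $a_i$ is bounded on $X$, and therefore lies in $L^\perp$. We prove (3) in two cases.

*Case 1: $W_q\neq\mathbb R^n$.* By Lemma 2.4(2) and (3), the rational faces of $F_q$ are rational faces of $K$. Thus $F_q$ satisfies (b), and $\operatorname{cone}(S\cap F_q)$ is finitely generated. Its polar contains $c$ and is generated by vectors of $\operatorname{bar}_{\mathbb Q}(S\cap F_q)$. Since $F_q^\perp\subseteq L^\perp$, Lemma 5.1 gives (3).

*Case 2: $W_q=\mathbb R^n$.* Here $q\in L\cap\operatorname{int}(K)$. Suppose that $c$ is positive at some point of $K\cap L$. Moving this point slightly towards $q$, we obtain $p\in L\cap\operatorname{int}(K)$ with $\langle c,p\rangle>0$.

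Let $K^+=\{x\in K:\langle c,x\rangle>0\}$. For small $\varepsilon>0$, the set $Y=(1-\varepsilon)p+\varepsilon X$ lies in $K^+$. Moreover $L(Y)=L$ contains the interior point $p$ of $K^+$. By Lemma 2.3(1), $K^+$ contains an integer point, contrary to $c\in S^*$.

Hence $c\le0$ on $K\cap L$, and $c\in(C\cap L)^*=C^*+L^\perp$. The cone $C^*$ is generated by vectors of $\operatorname{bar}_{\mathbb Q}(S)$, so (3) follows.

**Claim 2.** *Let $G$ be a convex set containing $0$. If $a\le\mu$ on $X\cap G$, then $a+\mu c\le\mu$ on $P\cap G$. Moreover, $\operatorname{bar}(S)\cap L^\perp$ has nonempty interior in $L^\perp$.*

We have $\mu\ge0$, since $0\in X\cap G$. The first assertion is therefore clear on $X\cap G$. If $x\in(P\cap G)\setminus X$, put $t=-\langle c,x\rangle>1$. Then $x/t\in X\cap G$, so $\langle a+\mu c,x\rangle\le\mu t-\mu t=0$.

Since $X\preceq L$, every sufficiently short $e\in L^\perp$ satisfies $e\le1$ on $X$. Taking $G=\mathbb R^n$, we get $c+e\in\operatorname{bar}(S)$. With Claim 1, this proves the second assertion.

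**Claim 3.** *If $p\in K\cap L\cap\mathbb Q^n$ and $0\in F_p$, then*
$$\operatorname{bar}_{\mathbb Q}(F_p\cap L)\subseteq\operatorname{bar}_{\mathbb Q}(S)+(F_p\cap L)^\perp.$$

Let $a\in\operatorname{bar}_{\mathbb Q}(F_p\cap L)$. Apply Lemma 2.2 to the set $F_p$, the point $p$, the subspace $L$ and the subset $X\cap F_p$. It shows that $a\le\mu$ on $X\cap F_p$ for some $\mu$. By Claim 2, $a+\mu c\in\operatorname{bar}(S\cap F_p)$.

The set $\mu c+(\operatorname{bar}(S)\cap L^\perp)$ has nonempty interior in the rational subspace $L^\perp$. It therefore contains a rational vector $e$. By Lemma 5.1,
$$a+e=(a+\mu c)+(e-\mu c)\in\operatorname{bar}_{\mathbb Q}(S\cap F_p)\subseteq\operatorname{bar}_{\mathbb Q}(S)+F_p^\perp .$$
Since $e\in L^\perp$, the claim follows.

**Claim 4.** *There is a finite set $E_c\subseteq S\cap L$ with $E_c^*\subseteq\operatorname{bar}(X)$.*

By Claim 3 and Lemma 2.4(3), the set $K\cap L$ satisfies (b). Since $L\neq\mathbb R^n$, we have $\operatorname{cone}(S\cap L)=\operatorname{cone}(E_c)$ for some finite $E_c\subseteq S\cap L$.

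As $F_q\cap L=K\cap L$, Claim 3 with $p=q$ gives
$$\operatorname{bar}_{\mathbb Q}(K\cap L)\subseteq\operatorname{bar}(S)+L^\perp\subseteq\operatorname{bar}(X).\tag{4}$$
So every rational vector bounded on $K\cap L$ is bounded on $X$, and $L(K\cap L)=L$. Theorem 2.1 and Lemma 2.3(2) now give $\operatorname{bar}(S\cap L)=\operatorname{bar}(K\cap L)$. The cone $E_c^*$ is generated by rational vectors of $\operatorname{bar}(S\cap L)$, so (4) proves the claim.

**Claim 5.** *There is an open neighborhood $N_c$ of $c$ with $N_c\cap E_c^*\subseteq\operatorname{bar}(S)$.*

The convex function $a\mapsto\sup_{x\in X}\langle a,x\rangle$ is finite at the vertices of the polytope $E_c^*\cap[-1,1]^n$. It is thus bounded above on this polytope. By homogeneity, there is $\delta>0$ such that $a\le1$ on $X$ whenever $a\in E_c^*$ and $\|a\|<\delta$.

Let $c'\in E_c^*$ with $\|c'-c\|<\delta$. Since $c$ vanishes on $E_c$, the vector $a=c'-c$ lies in $E_c^*$. Claim 2 gives $c'=a+c\in\operatorname{bar}(S)$, as required.

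We can now finish the proof. The conclusion of Claim 5 also holds for a unit vector $c\notin S^*$. Indeed, choose $z\in S$ with $\langle c,z\rangle>0$, and put $E_c=\{z\}$ and $N_c=\{c':\langle c',z\rangle>0\}$. Then $N_c\cap E_c^*$ is empty.

Cover the unit sphere by finitely many sets $N_c$, and let $E$ be the union of the corresponding sets $E_c$. Then $E^*\subseteq\operatorname{bar}(S)$. By Lemma 2.1(1) and (5), $S\subseteq S_0+\operatorname{cone}(E)$ for some finite $S_0\subseteq S$. Hence $\operatorname{cone}(S)=\operatorname{cone}(S_0\cup E)$. □

At an interior point no hypothesis is needed.

**Corollary 5.1.** *If $K$ is any convex set and $u\in\operatorname{int}(K)\cap\mathbb Z^n$, then $\operatorname{cone}(S-u)$ is finitely generated.*

*Proof.* The set $K-u$ satisfies (a) with $C=\mathbb R^n$. By Lemma 2.4(2), its only rational face containing $0$ is $K-u$ itself, so (b) holds. □

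### 5.2 Necessary conditions and the proof of Theorem 5.1

**Proposition 5.2** (Necessary condition). *Let $K$ be a closed convex set with $S\neq\emptyset$. If $C_u=\operatorname{cone}(S-u)$ is finitely generated for every $u\in S$, then (L2) and (L3) hold.*

*Proof.* Each $C_u$ is generated by finitely many points of $S-u$, so it is rational. By Lemma 2.5, $C_u^*\subseteq\operatorname{bar}(S)=\operatorname{bar}(\widehat K)$. Thus (L2) holds with $C=C_u$.

Let $F_q$ contain an integer point, and let $a\in\operatorname{bar}_{\mathbb Q}(F_q)$. Being rational, $a$ attains its maximum over $S\cap F_q$ at some point $u$. By Lemma 2.4(1),
$$C_u\cap W_q=\operatorname{cone}\big((S\cap F_q)-u\big).$$
Hence $a\in(C_u\cap W_q)^*$. By Lemma 2.1(2), $a-b\in W_q^\perp$ for some rational $b\in C_u^*\subseteq\operatorname{bar}(\widehat K)$. □

*Proof of Theorem 5.1.* If (L2) and (L3) hold, then $K-u$ is regular for every $u\in S$, because $S\subseteq\widehat K$. The last assertion of the theorem thus follows from Propositions 5.1 and 5.2.

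($\Rightarrow$) A locally polyhedral set is closed, so Theorem 3.1 gives (L1). For $u\in S$, the cone $\operatorname{cone}(S-u)$ is generated by the polytope $(P-u)\cap[-1,1]^n$. Proposition 5.2 gives (L2) and (L3).

($\Leftarrow$) If $C$ is as in (L2), then $\operatorname{rec}(\widehat K)\subseteq C\subseteq\operatorname{cone}((K\cap\mathbb Q^n)-u)$. By (L1) and Theorem 3.1, $P$ is closed.

Let $x\in P$, and write it as a convex combination of $u_1,\dots,u_k\in S$ with positive coefficients. Choose a finite set $E_x\subseteq S$ that contains the $u_i$ and satisfies $S-u_1\subseteq\operatorname{cone}(E_x-u_1)$. The cone $\operatorname{cone}(E_x-x)$ contains $\pm(u_1-x)$. It therefore contains $E_x-u_1$, and hence $S-x$. Consequently,
$$\operatorname{conv}(E_x)\subseteq P\subseteq x+\operatorname{cone}(E_x-x).$$
The two outer sets agree near $x$. So $P$ agrees with the polytope $\operatorname{conv}(E_x)$ in an open neighborhood of $x$.

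Let $Q$ be a polytope. Finitely many of these neighborhoods cover the compact set $P\cap Q$. If $E$ is the union of the corresponding sets $E_x$, then $P\cap Q=\operatorname{conv}(E)\cap Q$, which is a polytope. □

### 5.3 Sets with no boundary half-line starting at an integer point

**Corollary 5.2.** *Let $K$ be a full-dimensional closed convex set containing no line. If no half-line in the boundary of $K$ starts at an integer point, then $P$ is locally polyhedral. In particular, the integer hull is locally polyhedral for*

1. *every full-dimensional closed strictly convex set;*
2. *almost every translate of a closed convex set containing no line.*

*Proof.* We may assume $S\neq\emptyset$ and that $K$ is unbounded. Put $R=\operatorname{rec}(K)$. Condition (L1) is clear.

Let $u\in S$. By assumption, every nonzero $r\in R$ is interior to $\operatorname{cone}(K-u)$. It is therefore interior to some rational polyhedral subcone. By compactness of the set of unit vectors in $R$, a sum $C$ of finitely many such subcones satisfies $R\setminus\{0\}\subseteq\operatorname{int}(C)$. The set $K\setminus(u+C)$ is bounded, since otherwise it would have a limiting unit direction in $R\setminus\operatorname{int}(C)$. This gives (L2).

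Let $F_q$ contain an integer point, and let $a\in\operatorname{bar}_{\mathbb Q}(F_q)$. If $F_q$ meets $\operatorname{int}(K)$, then it contains a rational interior point of $K$. In that case $F_q=K$, and we take $b=a$.

Otherwise $F_q$ lies in the boundary, and the assumption gives $W_q\cap R=\{0\}$. Since $R$ is pointed, the compact set $\operatorname{conv}\{r\in R:\|r\|=1\}$ misses $W_q$. Strict separation, followed by a small perturbation, gives a rational $e\in W_q^\perp$ that is negative on $R\setminus\{0\}$. For a large integer $N$, the vector $b=a+Ne$ is also negative there. Its superlevel sets in $K$ are then bounded, so $b\in\operatorname{bar}_{\mathbb Q}(K)$. This gives (L3).

For 1, a strictly convex set other than $\mathbb R^n$ contains no line, and its boundary contains no segment. For 2, the boundary of $K+t$ contains an integer point only if $t$ lies in the null set $\mathbb Z^n-\operatorname{bd}(K)$. When $K$ is not full-dimensional, the remaining translates contain no integer point at all. □

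### 5.4 Thin sets with a polyhedral recession cone

**Corollary 5.3.** *Let $K$ be a thin closed convex set whose recession cone is polyhedral, for example a polyhedron with real data. Then $P$ is locally polyhedral if and only if it is closed.*

*Proof.* Suppose that $P$ is closed and nonempty. Let $R$ be the sum of the polyhedral cones $\operatorname{rec}(K)\cap W_u$ over the maximal faces $F_u$. As in the proof of Theorem 4.1, $\widehat K\preceq R\subseteq\operatorname{rec}(\widehat K)$.

Theorem 3.1 gives (L1). For each $u\in S$, it also gives a finite set $E\subseteq K\cap\mathbb Q^n$ with $R\subseteq C=\operatorname{cone}(E-u)$. This proves (L2).

Let $F_q$ contain $u$, and let $a\in\operatorname{bar}_{\mathbb Q}(F_q)$. Then $a\le0$ on $R\cap W_q\subseteq\operatorname{rec}(F_q)$. By Lemma 2.4(1), the polytope $\operatorname{conv}(E\setminus F_q)-u$ misses $W_q$. So some rational $e\in W_q^\perp$ is negative on this polytope, and hence on $C\setminus W_q$. For a large integer $N$, the vector $b=a+Ne$ is nonpositive on each of the finitely many generators of $R$. Thus $b\in\operatorname{bar}_{\mathbb Q}(\widehat K)$, and (L3) holds. □

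## 6 Deciding the three properties when $K$ is semialgebraic

We use two external results. Khachiyan and Porkolab [8] showed that one can decide whether a convex set, defined by a first-order formula over the reals with integer coefficients, contains an integer point.

The second is the negative solution of Hilbert's tenth problem [12]. After introducing new variables for products, it gives fixed $k,m$ for which it is undecidable whether $m$ given polynomials in $\mathbb Z[x_1,\dots,x_k]$ of degree at most two have a common integer zero.

**Theorem 6.1.**

1. *There is an algorithm that, given a first-order formula with integer coefficients defining a closed convex set $K$, decides whether $P$ is a polyhedron.*
2. *For some fixed $n$, neither closedness nor local polyhedrality of $P$ is decidable for sets $K\subseteq\mathbb R^n$ defined by convex quadratic inequalities with coefficients in $\mathbb Q(\sqrt2,\sqrt3)$.*

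*Proof.* 1. We use the standard algorithms of real algebraic geometry [2]. For $u\in S$, the subspace $\{d:u\pm\varepsilon d\in K\text{ for some }\varepsilon>0\}$ is first-order definable. We can thus compute linear equations for it with algebraic coefficients. Expanding these in a $\mathbb Q$-basis of their number field gives equations for its largest rational subspace, which is $W_u$.

Enumerate $\mathbb Z^n$, and list the faces $F_u$ of the points $u\in S$ found so far. After each step, test whether $K$ has an integer point outside the affine hulls of the listed faces. An integer point violates an integral system $Ax=b$ exactly when it satisfies one of the inequalities $\pm(A_ix-b_i)\ge1$. The test therefore consists of finitely many convex integer feasibility problems, and is decidable by [8].

By Lemma 2.4(4), the answer eventually becomes negative. By Lemma 2.4(2), the list then contains all maximal faces $F_u$. If it is empty, then $P=\emptyset$.

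Otherwise we check condition 3 of Theorem 4.1 for each listed face $F$. Thinness is a first-order statement. Put $M=\operatorname{lin}(F)$, and let $T$ be the set of vectors of maximum norm one that generate extreme rays of $\operatorname{rec}(F)\cap M^\perp$. The cone $\operatorname{rec}(F)$ is rational polyhedral exactly when $M$ is rational and $T$ is a finite set of rational points. Both sets are first-order definable, so this is decidable.

2. Let $p_1,\dots,p_m\in\mathbb Z[x_1,\dots,x_k]$ have degree at most two, and put $p_0=0$. Compute an integer $N\ge1$ such that every $f_j=N\|x\|^2+p_j$ is convex. Set
$$s(x,t)=\sum_{j=0}^m\big(t-f_j(x)\big),\qquad h(x,t,y)=y_2-\sqrt2\,y_1-\sqrt3\,s(x,t).$$
The function $h$ is convex. Let
$$K=\Big\{(x,t,y)\in\mathbb R^{k+3}: f_j(x)-t\le\tfrac12\ \ (0\le j\le m),\ \ y_1,y_2\ge-\tfrac12,\ \ h(x,t,y)\le0\Big\}.$$
This set contains no line. The point $(0,t,0)$ is interior for large $t$, so $\widehat K=K$.

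At an integer point of $K$, only the inequality $h\le0$ can be tight. If it is, then $y=0$ and $s=0$, because $1,\sqrt2,\sqrt3$ are linearly independent over $\mathbb Q$. The terms of $s$ are nonnegative integers, so they all vanish. Hence $x$ is a common zero of the $p_j$.

If there is no common integer zero, then $K$ has no integer boundary point. By Corollary 5.2, $P$ is locally polyhedral, and therefore closed.

Now let $x$ be a common integer zero. Put $u=(x,f_0(x),0)\in S$ and $r=(0,0,(1,\sqrt2))\in\operatorname{rec}(K)$. The derivative of $h$ at $u$ has the form
$$\ell(\xi,\tau,\eta)=\eta_2-\sqrt2\,\eta_1-\sqrt3\,\ell'(\xi,\tau),$$
where $\ell'$ has integer coefficients. We have $\ell\le0$ on $K-u$ and $\ell(r)=0$.

If $r$ were a positive combination of rational vectors $d_i\in K-u$, then $\ell(d_i)=0$ for all $i$. The $\eta$-components of all $d_i$ would vanish, whereas that of $r$ does not. So (2) fails, and $P$ is neither closed nor locally polyhedral. □

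## 7 Remarks

A linear change of coordinates extends the results of Sections 2–5 to any full-rank lattice.

Dey and Morán [5, Section 4] also ask when a linear function attains its optimum over $S$. Theorem 5.1 answers this for closed convex sets with $S\neq\emptyset$ that satisfy (L2) and (L3). These include all such sets with no integer boundary point. For them,
$$\max\{\langle c,x\rangle:x\in S\}\text{ is attained}\iff c\in\operatorname{cone}\big(\operatorname{bar}_{\mathbb Q}(\widehat K)\big).$$
Indeed, if $u$ is optimal, then $c$ lies in the rational polyhedral cone $(S-u)^*\subseteq\operatorname{bar}(\widehat K)$. Conversely, let $c$ be a positive combination of vectors $a_i\in\operatorname{bar}_{\mathbb Q}(\widehat K)$. On a nonempty superlevel set of $c$ in $S$, each $a_i$ is bounded, and so takes finitely many values. The same is then true of $c$. We do not settle this second question for sets that violate (L2) or (L3).

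All our results concern pure integer sets. With continuous variables, the shapes of the continuous fibers also affect polyhedrality, and we leave that case open.
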